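# On the Capacity Region of Optical Intensity Broadcast Channels with Near and Far Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $K$-user optical intensity broadcast channel (OI-BC) under a peak-intensity constraint, an average-intensity constraint, or both, when the users need not share one signal-to-noise ratio (SNR) regime. An explicit region is shown to approximate the capacity region at all SNRs, within a factor 22 in the amplitude available to the near users and in the rates of the far users. The factor tends to one when each user's SNR tends to infinity or to zero, uniformly in $K$ and in the average-to-peak ratio. In this limit the far users share time, and serving them affects the near users exactly as dimming the source does. The converse is a new outer bound based on the minimum mean-square error (MMSE). Under only an average-intensity constraint, it shows that the outer bound from the entropy power inequality (EPI) can exceed the capacity region by a factor arbitrarily close to $K$, which is the largest possible.

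**Index Terms.** Capacity region, intensity modulation, MMSE, optical broadcast channel.

## I. Introduction

In optical wireless communication with intensity modulation and direct detection, the input is non-negative, and its peak $\mathsf A$, its average $\mathsf E$, or both are limited. One source usually serves several receivers, and the received intensity falls quickly with distance and angle. A downlink can therefore contain users at very high SNR and users at very low SNR at the same time.

For a single user, both extremes are understood. The authors in [4] found the high-SNR capacity under all three constraints, and the low-SNR capacity for a fixed ratio $\mathsf E/\mathsf A>0$. The author in [5] found the low-SNR capacity under only an average-intensity constraint.

For the OI-BC with a finite peak, the authors in [2] adapted Bergmans' EPI converse [7]. They obtained a constant gap at high SNR, and showed that on-off keying with time sharing is optimal at low SNR. The authors in [3] tightened the two-user inner bound with discrete inputs. Yang, Li, and Wang [1] decomposed the maximum-entropy input into independent layers and gave the high-SNR region under all three constraints. These asymptotic results place all users in the same regime. We know of no characterization for mixed regimes, or for low SNR under only an average-intensity constraint.

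In this paper, we characterize these regimes and measure how far the bounds of [1] can be improved. Call a user *near* if its noise standard deviation is at most $\mathsf E$, and *far* otherwise. Let $C_k$ be the single-user capacity of user $k$.

- **Asymptotic region.** Suppose that the near SNRs tend to infinity and the far SNRs to zero. The far users can then obtain rates with $\sum R_k/C_k=\theta$ for $0\le\theta\le1$. The near users are left with the high-SNR region of [1] for a dimmed source, whose average $\mathsf E'\le\mathsf E$ solves
$$\mathsf E'(1-\mathsf E'/\mathsf A)=(1-\theta)\,\mathsf E(1-\mathsf E/\mathsf A).$$
The same region, with an explicit approximation of $C_k$, is accurate within an absolute factor at all SNRs (Theorem 3).
- **Gap of the existing bounds.** Under only an average-intensity constraint, the worst-case ratio of the EPI outer bound to the capacity region is exactly $K$ (Theorem 5). With one near and one far user, its additive error is unbounded under each of the three constraints (Theorem 4). The inner bound of [1] gives a low-SNR user asymptotically at most $1/3$ of its capacity under only a peak-intensity constraint, and a vanishing fraction under only an average-intensity constraint.

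Several tools are borrowed. The far user's symbol reflects the input, as in Cover's binary superposition code [13]. The near users' auxiliary variables are Gaussian observations of the input, as in stochastic localization [14], and we analyze them by Costa's inequality [8]. The converse uses the I-MMSE formula [9], which was applied to the power-constrained broadcast channel in [10], and the hard-thresholding estimator of sparse estimation [11].

Sec. II gives the channel model. Sec. III derives the bounds and the capacity region, Sec. IV compares them with the existing bounds, and Sec. V concludes. Three lemmas are proved in the Appendices.

**Notation:** Logarithms are natural, $[K]=\{1,\dots,K\}$, and $\log^+=\max\{\log,0\}$. The variable $Z$ is standard Gaussian and independent of everything else, with density $\phi$ and tail function $Q$. Differential entropy is $h(\cdot)$, and entropy power is $N(\cdot)=e^{2h(\cdot)}/(2\pi e)$, with or without conditioning.

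## II. Channel Model

User $k\in[K]$ observes
$$Y_k=X+\sigma_kZ_k,\qquad 0<\sigma_1\le\dots\le\sigma_K,\tag{1}$$
where $Z_k$ is standard Gaussian. The input satisfies
$$0\le X\le\mathsf A,\qquad \mathbb E[X]\le\mathsf E,\qquad \alpha=\mathsf E/\mathsf A\in[0,\tfrac12].\tag{2}$$
Only an average-intensity constraint corresponds to $\mathsf A=\infty$, i.e., $\alpha=0$. Only a peak-intensity constraint corresponds to $\alpha=\frac12$, since one can time-share between any input $X$ and its reflection $\mathsf A-X$.

By scaling, **we set $\mathsf E=1$ from now on**, so that $\mathsf A=1/\alpha\ge2$. The near users are $1,\dots,m$, with $\sigma_k\le1$, and the far users are $m+1,\dots,K$. Either group may be empty, in which case conditions on it are void. The *separation* of the channel is
$$T=\min_k\max\{\sigma_k,1/\sigma_k\}.$$
It is large when no user has a moderate SNR.

The messages are independent, and $\mathcal C$ denotes the capacity region. All rate tuples below are non-negative.

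**Lemma 1** ([6, Ch. 5]). *The region $\mathcal C$ is convex. It is the closure of the set of tuples satisfying*
$$R_k\le I(U_k;Y_k|U_{k+1})=I(X;Y_k|U_{k+1})-I(X;Y_k|U_k),\quad k\in[K],\tag{3}$$
*for some Markov chain $U_K\to\dots\to U_1=X$ subject to (2), where $U_{K+1}$ is constant.*

The closure is unchanged if $X$ is required to be bounded. To see this, replace $X$ by $\min\{X,n\}$ and use the lower semicontinuity of mutual information.

## III. Capacity Region Characterization of $K$-User OI-BCs

### A. Preliminary

For $0<\mu\le\mathsf A/2$, the maximum-entropy density on $[0,\mathsf A]$ with mean $\mu$ is proportional to $e^{-\nu x}$ for some $\nu\ge0$. Denote this law by $\mathsf{Texp}(\mu)$ and its entropy by $\log V(\mu)$, with $V(0)=0$. Put
$$P(\mu)=\frac{V(\mu)^2}{2\pi e},\qquad v(\mu)=\mu(1-\alpha\mu).$$
For $y\ge0$, let $F_\alpha(y)=V(\mu)$, where $\mu\in[0,\mathsf A/2]$ solves $v(\mu)=\min\{y,\mathsf A/4\}$. In particular, $F_0(y)=ey$.

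**Lemma 2.**

*(a) We have $2\mu\le V(\mu)\le e\mu$, and $\mathsf{Texp}(\mu)$ has second moment at most $2\mu^2$.*

*(b) The function $F_\alpha(y)$ is continuous in $(\alpha,y)$, and $\log F_\alpha$ is nondecreasing and concave in $y$.*

*(c) If $X\in[0,\mathsf A]$ has a finite mean and $0<\eta\le\frac12$, then*
$$h(X+\sigma Z)\le\log F_\alpha\big(v(\mathbb E[X])+\eta\big)+7\sigma/\eta.\tag{4}$$
*If $\mathbb E[X]\le1$ and $\sigma\le1$, then $e^{h(X+\sigma Z)}\le13$.*

The proof is given in Appendix A.

For $X$ with finite variance, let $I_U(\sigma)=I(X;X+\sigma Z|U)$. Let $M_U(\sigma)$ be the MMSE in estimating $X$ from $(X+\sigma Z,U)$, and write $M(\sigma)$ when $U$ is constant.

**Lemma 3** ([9]). *The function $M_U$ is nondecreasing, $M_U\le M$, and $I_U(\sigma)=\int_\sigma^\infty M_U(s)s^{-3}\,ds$. Consequently,*
$$M_U(\sigma)\le2\sigma^2I_U(\sigma)\le\mathbb E[\mathrm{Var}(X|U)].\tag{5}$$

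If $X\in[0,\mathsf A]$ with $\mathsf A<\infty$, Pinsker's inequality and (5) also give
$$\mathbb E[\mathrm{Var}(X|U)]-M_U(\sigma)=\mathbb E\big[(\mathbb E[X|X+\sigma Z,U]-\mathbb E[X|U])^2\big]\le\frac{\mathsf A^2}{2}I_U(\sigma)\le\frac{\mathsf A^4}{16\sigma^2}.\tag{6}$$
We further use the conditional EPI, $N(X+\sqrt tZ|U)\ge N(X|U)+t$, and Costa's theorem [8] that $N(X+\sqrt tZ)$ is concave in $t$.

Let $\mathcal G(P)$ be the Gaussian broadcast region of the near users with power $P$. It consists of all $(R_1,\dots,R_m)$ such that
$$R_k\le\frac12\log\frac{\sigma_k^2+p_k}{\sigma_k^2+p_{k-1}},\quad k\in[m],\tag{7}$$
for some $0=p_0\le p_1\le\dots\le p_m=P$. For $\sigma\ge1$, define
$$\lambda(\sigma)=2+\sqrt{2\log(e\sigma)},\qquad b(\sigma)=\min\{\mathsf A,\sigma\lambda(\sigma)\},\qquad D(\sigma)=\frac{(1-\alpha)\,b(\sigma)}{2\sigma^2}.$$
The quantity $D(\sigma_k)$ will approximate the capacity of far user $k$. For $\theta\in[0,1]$, let the dimmed average $\mu_\theta\in[0,1]$ solve $v(\mu_\theta)=(1-\theta)(1-\alpha)$. For $c>0$, define
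$$\mathcal R(c)=\bigcup_{\theta\in[0,1]}\Big\{R:\ (R_1,\dots,R_m)\in\mathcal G\big(c^2P(\mu_\theta)\big),\ \ \sum_{k>m}\frac{R_k}{D(\sigma_k)}\le c\,\theta\Big\}.\tag{8}$$
This set is compact and increases with $c$. When $m=K$, the region $\mathcal R(1)$ is the high-SNR region of [1].

### B. Bounds on Capacity Region

The inner bound sends a far user's symbol by reflecting the near users' signal. Fix $\mu\in(0,1)$ and a finite height $\ell\in[2,\mathsf A]$. Let $S\sim\mathsf{Texp}(\mu)$. Put $S'=\ell-S$ if $S\le\ell$, and $S'=S$ otherwise. Then
$$d:=\mathbb E[S'-S]=\ell-2\mu+\mathbb E\big[(2S-\ell)\mathbf 1\{S>\ell\}\big],\qquad(1-\mu)\ell\le\ell-2\mu\le d\le\ell.$$
Let $B$ be an independent Bernoulli variable with parameter $p=(1-\mu)/d\le1/\ell$, and send
$$X=(1-B)S+BS'.\tag{9}$$
This input lies in $[0,\mathsf A]$ and has mean $1$. The map $S\mapsto S'$ preserves Lebesgue measure, so $X$ has entropy power $P(\mu)$ given either value of $B$. Let $r(\mu,\ell,\sigma)=I(B;X+\sigma Z)$.

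**Theorem 1 (Inner Bound).** *For any $\mu\in(0,1)$ and finite heights $\ell_k\in[2,\mathsf A]$, all tuples satisfying*
$$(R_1,\dots,R_m)\in\mathcal G(P(\mu)),\qquad\sum_{k>m}\frac{R_k}{r(\mu,\ell_k,\sigma_k)}\le1$$
*are achievable.*

*Proof.* By convexity, it suffices to serve the near users and one far user $j$. Use (9) with $\ell=\ell_j$. Take $U_k=B$ for $\max\{2,m+1\}\le k\le j$, and take $U_k$ constant for $k>j$. Then (3) allows $R_j=r(\mu,\ell_j,\sigma_j)$. If there is no far user, take $B=0$.

For the near users, condition on a value of $B$ and write $P=P(\mu)$. The function
$$\Phi(\gamma)=e^{2I(X;\sqrt\gamma X+Z)}=\gamma N(X+Z/\sqrt\gamma)$$
is concave, because it is the perspective of the concave function in Costa's theorem. Also $\Phi(0)=1$, and $\Phi(\gamma)\ge1+P\gamma$ by the EPI. Hence every chord of $\Phi$ has slope at least $P$.

Take $p_1,\dots,p_m$ as in (7). Since $\mathcal C$ is closed, we may assume $p_1>0$. Choose $s_1\ge\dots\ge s_m=0$ with $\Phi(s_k)=P/p_k$. With an independent Brownian motion $\Gamma$, put
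$$U_{k+1}=\big(B,\ s_kX+\Gamma(s_k)\big),\quad k\in[m].$$
These variables form the required Markov chain, and $U_{m+1}$ is equivalent to $B$.

Fix $k\in[m]$, and let $a_i$ be the slope of the chord of $\Phi$ over $[s_i,s_i+\sigma_k^{-2}]$. The SNRs of independent Gaussian observations add, so
$$I(X;Y_k|U_{i+1})=\frac12\log\frac{\Phi(s_i+\sigma_k^{-2})}{\Phi(s_i)}=\frac12\log\Big(1+\frac{a_ip_i}{P\sigma_k^2}\Big).$$
Concavity gives $a_k\ge a_{k-1}\ge P$ for $k\ge2$, while $I(X;Y_1|U_1)=0$. The right side of (3) is therefore at least
$$\frac12\log\frac{\sigma_k^2+(a_k/P)p_k}{\sigma_k^2+(a_k/P)p_{k-1}}\ge\frac12\log\frac{\sigma_k^2+p_k}{\sigma_k^2+p_{k-1}}.$$
Averaging over $B$ completes the proof. ∎

The far users' rates are estimated as follows. The proof is given in Appendix B.

**Lemma 4.** *Let $\sigma\ge1$, $0<\eta\le\frac25$, and $\ell=\min\{\mathsf A,(1-\eta)\sigma\lambda(\sigma)\}$.*

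*(a) If $\eta=\frac25$, then $r(\frac1{10},\ell,\sigma)\ge D(\sigma)/22$.*

*(b) There is $T_\eta$, independent of $\mathsf A$, such that $r(\mu_\theta,\ell,\sigma)\ge(1-2\eta)\theta D(\sigma)$ for all $\sigma\ge T_\eta$ and $\theta\in[\eta,1-\eta]$.*

The outer bound uses the EPI for the near users only. The far users are controlled by the MMSE curve of the input.

**Theorem 2 (Outer Bound).** *Let $R$ satisfy (3) with $X$ bounded, and put $W=U_{m+1}$. Then*
$$(R_1,\dots,R_m)\in\mathcal G\big(N(Y_m|W)\big).\tag{10}$$
*Moreover, let $\beta$ be a positive, locally Lipschitz function on $[\sigma_{m+1},\infty)$ such that $\beta(\sigma)$ and $\sigma^2/\beta(\sigma)$ are both nondecreasing. Then*
$$\sum_{k>m}\frac{2\sigma_k^2R_k}{\beta(\sigma_k)}\le\frac{\mathrm{Var}(X)}{\beta(\infty)}+\int_{\sigma_{m+1}}^\infty M(\sigma)\frac{\beta'(\sigma)}{\beta(\sigma)^2}\,d\sigma-\frac{M_W(\sigma_{m+1})}{\beta(\sigma_{m+1})}.\tag{11}$$

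*Proof.* The first claim is the argument of [7], [1]. Let $p_0=0$ and $p_k=N(Y_k|U_{k+1})-\sigma_k^2$. The Markov property and the conditional EPI give
$$\sigma_k^2+p_k\ge N(Y_k|U_k)\ge\sigma_k^2+p_{k-1}.$$
Thus (3) implies (7), with $p_m\le N(Y_m|W)$.

For the second claim, let $w(\sigma)=\sigma^2/\beta(\sigma)$ and $f_U=2wI_U$. By Lemma 3 and $w'\ge0$, for every $U$ and almost every $\sigma$,
$$-f_U'=\frac{2wM_U}{\sigma^3}-2w'I_U\le M_U\Big(\frac{2w}{\sigma^3}-\frac{w'}{\sigma^2}\Big)=M_U\frac{\beta'}{\beta^2}\le M\frac{\beta'}{\beta^2}.\tag{12}$$
Take any $\sigma_{K+1}>\sigma_K$. By (3), the left side of (11) is at most
$$\sum_{k>m}\big[f_{U_{k+1}}(\sigma_k)-f_{U_k}(\sigma_k)\big]=f_{U_{K+1}}(\sigma_{K+1})-f_W(\sigma_{m+1})+\sum_{k>m}\big[f_{U_{k+1}}(\sigma_k)-f_{U_{k+1}}(\sigma_{k+1})\big].$$
Bound each bracket on the right by integrating (12) over $[\sigma_k,\sigma_{k+1}]$, and bound the first two terms by (5). Letting $\sigma_{K+1}\to\infty$ gives (11). ∎

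The choice $\beta=b$ yields the following bound. The proof is given in Appendix C.

**Lemma 5.** *In the setting of Theorem 2, suppose $m<K$. Put $\Theta=\sum_{k>m}R_k/D(\sigma_k)$, $b_0=b(\sigma_{m+1})$, and $\lambda_0=\lambda(\sigma_{m+1})$. Then*
$$(1-\alpha)\Theta\le\mathbb E\Big[\min\Big\{X,\frac{X^2}{b_0}\Big\}\Big]-\alpha(\mathbb E[X])^2-\frac{M_W(\sigma_{m+1})}{b_0}+\frac4{\lambda_0}.\tag{13}$$
*In particular, $\Theta\le1+8/\lambda_0<4$.*

### C. Approximate and Asymptotic Capacity Region

**Theorem 3 (Capacity Region).**

*(a) For every $K$, every $\alpha\in[0,\frac12]$, and all noise levels,*
$$\mathcal R(1/22)\subseteq\mathcal C\subseteq\mathcal R(22).$$

*(b) For every $c>1$ there is a threshold, depending only on $c$, such that every channel whose separation $T$ exceeds it satisfies*
$$\mathcal R(1/c)\subseteq\mathcal C\subseteq\mathcal R(c).$$

These inclusions can be read in terms of rates. Replacing $p_k$ by $\min\{p_k,P\}$ in (7) moves a point of $\mathcal G(c^2P)$ into $\mathcal G(P)$ at a total cost of at most $\log c$. So $\mathcal C$ and $\mathcal R(1)$ differ by at most $\log c$ nats in total over the near users, and by at most a factor $c$ for each far user.

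*Proof of (a).* By Lemma 2(a), $V(\mu_\theta)/22\le e/22<\frac15\le V(\frac1{10})$. Theorem 1 with $\mu=\frac1{10}$ and Lemma 4(a) now give the first inclusion.

For the second inclusion, take $\theta=\frac14$. Then $\Theta<4<22\theta$. Also $V(\mu_\theta)\ge2v(\mu_\theta)\ge\frac34$, so Lemma 2(c) gives $e^{h(Y_m|W)}\le13<22V(\mu_\theta)$. The inclusion follows from (10).

*Proof of (b), achievability.* Choose $\eta\le\frac25$ so small that $(1-\eta)(1-2\eta)\ge1/c$ and $V(\mu_\eta)\ge V(1)/c$ for all $\alpha$. This is possible by Lemma 2(b), compactness, and $V(1)\ge2$.

Take a tuple in $\mathcal R(1/c)$ with parameter $\theta_0$, and let $\theta$ be the point of $[\eta,1-\eta]$ nearest to $\theta_0$. Then $V(\mu_\theta)\ge V(\mu_{\theta_0})/c$ and $(1-2\eta)\theta\ge\theta_0/c$. If $T\ge T_\eta$, the tuple is achievable by Theorem 1 and Lemma 4(b).

*Proof of (b), converse.* Suppose that the claim fails for some $c>1$. Then there is a sequence of channels with $T\to\infty$, each with a tuple outside $\mathcal R(c)$ that satisfies (3) with $X$ bounded. Set $\Theta=0$ when there is no far user.

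Pass to a subsequence along which $\alpha\to\alpha_*$ and $\Theta\to\Theta_*$. Lemma 5 gives $\Theta_*\le1$, so $\theta=\Theta/c$ is eventually less than $1$. With this $\theta$, the far-user condition in (8) holds. Hence near users must eventually be present, and $\sigma_m\to0$. We show that
$$\limsup e^{h(Y_m|W)}\le F_{\alpha_*}\big((1-\alpha_*)(1-\Theta_*)\big).\tag{14}$$

*Case $\alpha_*>0$.* Here $\mathsf A$ is bounded, so eventually $b_0=\mathsf A$. Let $\bar X=\mathbb E[X|W]$. By (13) and (6),
$$(1-\alpha)\Theta\le\alpha\,\mathrm{Var}(X)-\alpha\,\mathbb E[\mathrm{Var}(X|W)]+o(1)=\alpha\,\mathrm{Var}(\bar X)+o(1).$$
This is trivially true when there is no far user. It follows that
$$\mathbb E[v(\bar X)]=v(\mathbb E[X])-\alpha\,\mathrm{Var}(\bar X)\le(1-\alpha)(1-\Theta)+o(1).$$
Apply (4) conditionally on $W$ with $\eta=\sqrt{\sigma_m}$, and then apply Jensen's inequality. This gives
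$$h(Y_m|W)\le\log F_\alpha\big(\mathbb E[v(\bar X)]+\sqrt{\sigma_m}\big)+7\sqrt{\sigma_m}.$$
Now (14) follows from the continuity of $F$.

*Case $\alpha_*=0$.* Put $\tau=\sqrt{b_0}$, or $\tau=T$ if there is no far user. Then $\tau\to\infty$. Since $\min\{X,X^2/\tau^2\}\le X-(1-1/\tau)X\mathbf 1\{X\le\tau\}$, inequality (13) gives
$$\mathbb E[X\mathbf 1\{X\le\tau\}]\le1-\Theta_*+o(1).$$
Again this is trivial without far users.

Let $G=\mathbf 1\{X>\tau\}$ and $q=\Pr(G=1)\le1/\tau$. We have $h(Y_m|W)\le h(Y_m|G)+H(G)$, where the binary entropy $H(G)$ tends to $0$. Moreover,
$$\mathbb E[X|G=0]\le1-\Theta_*+o(1),\qquad\mathbb E[X|G=1]\le1/q.$$
Apply (4) with $\mathsf A=\infty$ and a fixed $\eta$ to both conditional laws. Because $q\log(1/q)\to0$, we obtain $\limsup h(Y_m|W)\le\log\big(e(1-\Theta_*+\eta)\big)$. Letting $\eta\to0$ proves (14).

Finally, $V(\mu_\theta)$ converges to $F_{\alpha_*}\big((1-\alpha_*)(1-\Theta_*/c)\big)$. This limit is positive and is at least the right side of (14). So eventually $e^{h(Y_m|W)}\le cV(\mu_\theta)$. By (10) the tuple lies in $\mathcal R(c)$, a contradiction. ∎

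With $K=1$, Theorem 3 gives $C_k/D(\sigma_k)\to1$ as $\sigma_k\to\infty$, in agreement with [4], [5]. The case $m=0$ then gives the low-SNR region, including the case $\alpha=0$.

**Corollary 1.** *As $\sigma_1\to\infty$, we have $\max_{R\in\mathcal C}\sum_kR_k/C_k\to1$, uniformly in $K$, $\alpha$, and $\sigma_2,\dots,\sigma_K$. That is, time sharing is asymptotically optimal.*

## IV. Comparison with the Existing Bounds

We compare with a strengthened form of the EPI outer bound. Let $\mathcal G_j$ be the region (7) for users $1,\dots,j$. Let $\mathcal O$ be the set of tuples satisfying
$$(R_1,\dots,R_{j-1},\,R_j+\dots+R_K)\in\mathcal G_j\big(\sigma_j^2(e^{2C_j}-1)\big)\quad\text{for all }j\in[K].\tag{15}$$
It contains $\mathcal C$ by the proof of (10), since user $j$ can decode the messages of all weaker users. The outer bounds of [1], [2] are the condition for $j=K$, with $C_K$ replaced by an upper bound. The two-user bound in [3] adds the single-user and sum-rate constraints, which (15) also implies.

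### A. Two-User OI-BCs

Fix $\alpha$ and $\theta\in[0,1)$, and let $\sigma_1\to0$ and $\sigma_2\to\infty$. The near user's *loss* in a region $\mathcal S$ is
$$L_{\mathcal S}(\theta)=\lim\big[C_1-\max\{R_1:(R_1,\theta C_2)\in\mathcal S\}\big].$$

**Theorem 4 (Near-User Loss).** *We have*
$$L_{\mathcal C}(\theta)=\log\frac{V(1)}{V(\mu_\theta)},\qquad L_{\mathcal O}(\theta)=\frac12\log^+\frac{P(1)}{(1-\theta)(\mathsf A-1)},$$
*where $L_{\mathcal O}=0$ if $\mathsf A=\infty$. For every $\alpha$, the difference $L_{\mathcal C}(\theta)-L_{\mathcal O}(\theta)$ tends to infinity as $\theta\to1$.*

*Proof.* Theorem 3(b) gives $C_1=\frac12\log(P(1)/\sigma_1^2)+o(1)$ and $C_2\sim D(\sigma_2)$. Together with the continuity of $V(\mu_\theta)$ in $\theta$, it also gives the first formula.

The conditions (15) read $R_1+\theta C_2\le C_1$ and $R_1\le\frac12\log(1+p_1/\sigma_1^2)$, where
$$p_1=\sigma_2^2\big(e^{2(1-\theta)C_2}-1\big)\to(1-\theta)(\mathsf A-1).$$
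This gives the second formula.

Concavity of $v$ gives $\mu_\theta\le1-\theta$. Hence $L_{\mathcal C}\ge\log\frac1{1-\theta}-O(1)$, whereas $L_{\mathcal O}\le\frac12\log\frac1{1-\theta}+O(1)$. ∎

The two single-constraint cases are as follows, where $t$ solves $\coth t-1/t=\sqrt\theta$.

| Constraint | True loss | Loss in the EPI bound |
|---|---|---|
| Peak only | $t\sqrt\theta-\log\frac{\sinh t}{t}$ | $\frac12\log^+\frac{2}{\pi e(1-\theta)}$ |
| Average only | $\log\frac1{1-\theta}$ | $0$ |

For example, under only a peak-intensity constraint, the EPI bound lets the far user take $3/4$ of its capacity at no cost to the near user. The true cost is $2.46$ bits.

The inner bounds of [1] all use the input law $\mathsf{Texp}(1)$. By (5), any scheme with this input has $R_2\le\mathrm{Var}(X)/(2\sigma_2^2)$. This is $(\frac13+o(1))C_2$ under only a peak-intensity constraint, and $o(C_2)$ under only an average-intensity constraint. Theorem 1 reaches every fraction $\theta<1$ at a finite loss.

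### B. $K$-User OI-BCs

Every tuple in $\mathcal O$ has $R_k\le C_k$ for all $k$. Time sharing therefore gives $\mathcal O\subseteq K\,\mathcal C$. This trivial guarantee cannot be improved.

**Theorem 5 (Worst-Case Gap).** *Under only an average-intensity constraint, for every $K$ and every $\epsilon\in(0,1)$, there are noise levels for which $\mathcal O\not\subseteq(K-\epsilon)\,\mathcal C$.*

*Proof.* Take $\sigma_k=t^k$ with $t\to\infty$. Then $C_k\sim t^{-k}\sqrt{k\log t/2}$. Hence $C_{k+1}=o(C_k)$ and $\sigma_k^2C_k=o(\sigma_{k+1}^2C_{k+1})$.

Fix $\delta\in(0,\epsilon/K)$ and let $R_k=(1-\delta)C_k$. By (7), the least power that supports rates $(r_1,\dots,r_j)$ is
$$\sum_{k\le j}\sigma_k^2(e^{2r_k}-1)\,e^{2(r_{k+1}+\dots+r_j)}.$$
For the rates in (15), this equals $(2+o(1))(1-\delta)\sigma_j^2C_j$, which is eventually less than $\sigma_j^2(e^{2C_j}-1)$. So $R\in\mathcal O$ for large $t$. But $\sum_kR_k/C_k=(1-\delta)K>K-\epsilon$, and Corollary 1 completes the proof. ∎

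## V. Concluding Remarks

We determined the asymptotic capacity region of the $K$-user OI-BC whenever each user is at high or at low SNR, under all three intensity constraints. Achieving it requires departing from the maximum-entropy input, and the converse requires going beyond the EPI bound. The factor 22 for arbitrary SNRs has not been optimized, and with few users at moderate SNR the existing bounds can be tighter. It would be interesting to know whether the dimming rule remains exact for near users at a fixed, moderate SNR.

## Appendix A: Proof of Lemma 2

(a) The uniform law on $[0,2\mu]$ gives $V(\mu)\ge2\mu$, and the exponential law gives $V(\mu)\le e\mu$. Let $S\sim\mathsf{Texp}(\mu)$. Given $S>s$, the variable $S-s$ has the same exponential shape on an interval no longer than $[0,\mathsf A]$, so its mean is at most $\mu$. Therefore
$$\mathbb E[S^2]=2\int_0^\infty\mathbb E[(S-s)^+]\,ds\le2\mu\int_0^\infty\Pr(S>s)\,ds=2\mu^2.$$

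(b) Monotonicity and concavity are clear for $\mathsf A=\infty$. For finite $\mathsf A$, put $t=\nu\mathsf A/2$ and $\Lambda(t)=\coth t-1/t$. Direct integration gives
$$1-2\alpha\mu=\Lambda(t),\qquad\log V(\mu)=\log\frac{\mathsf A\sinh t}{t}-t\Lambda(t),\qquad\frac{d\log V}{d\mu}=\nu.$$
Hence $d\log V/dv=2\alpha t/\Lambda(t)>0$. The ratio $\Lambda(t)/t=\sum_{n\ge1}2/(t^2+n^2\pi^2)$ decreases in $t$, and $t$ decreases as $v$ grows. So $\log V$ is increasing and concave in $v$. Its constant extension beyond $v=\mathsf A/4$ is still concave.

The same formulas show that $V(\mu)/\mu$ is a continuous function of $\alpha\mu\in[0,\frac12]$, with value $e$ at $0$. Also $\mu=2y'/(1+\sqrt{1-4\alpha y'})$, where $y'=\min\{y,\mathsf A/4\}$. This proves joint continuity.

(c) We use an output density of the type introduced in [12]. Let $\hat y$ be the point of $[0,\mathsf A]$ nearest to $y$. For $\nu\ge0$ with $n_\nu=\int_0^{\mathsf A}e^{-\nu x}dx<\infty$, put
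$$\psi(y)=\nu\hat y+\tfrac12\mathbf 1\{y\ne\hat y\}\big((y-\hat y)^2/\sigma^2-1\big).$$
Then $\int e^{-\psi}\le n_\nu+\sqrt{2\pi e}\,\sigma$.

Let $Y=X+\sigma Z$. For $s\ge0$,
$$\mathbb E\big[((Z-s)^2-1)\mathbf 1\{Z>s\}\big]=s\big(sQ(s)-\phi(s)\big)\le0,$$
so the second term of $\psi(Y)$ has non-positive mean. Also $\mathbb E[\hat Y]\le\mathbb E[X]+0.4\sigma$. Since $h(Y)\le\log\int e^{-\psi}+\mathbb E[\psi(Y)]$, we get
$$h(Y)\le\log(n_\nu+\sqrt{2\pi e}\,\sigma)+\nu(\mathbb E[X]+0.4\sigma).\tag{16}$$
The choice $\nu=\frac12$ gives the bound $13$.

For (4), reflect $X$ if necessary so that $\mathbb E[X]\le\mathsf A/2$. Let $\mu\le\mathsf A/2$ solve $v(\mu)=\min\{v(\mathbb E[X])+\eta,\mathsf A/4\}$. Then $\mu\ge\max\{\mathbb E[X],\eta\}$. Let $\nu$ be the parameter of $\mathsf{Texp}(\mu)$, so that $\log V(\mu)=\log n_\nu+\nu\mu$. Integration by parts gives $\nu\mu\le1$, and hence $n_\nu\ge2\mu/e$. Now (16) yields
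$$h(Y)\le\log V(\mu)+\big(\tfrac e2\sqrt{2\pi e}+0.4\big)\sigma/\mu\le\log V(\mu)+7\sigma/\eta.\qquad∎$$

## Appendix B: Proof of Lemma 4

Since $\frac35\lambda(1)>2$, we have $\ell\ge2$. Also $\ell\ge(1-\eta)b(\sigma)$. Write $r=I(X;X+\sigma Z)-I_B(\sigma)$. By (5),
$$2\sigma^2r\ge M(\sigma)-\mathbb E[\mathrm{Var}(X|B)].\tag{17}$$
Because $|S'-\ell|\le S$, the last term is at most $\mathbb E[S^2]\le2\mu^2$.

Given $S$, the input takes two values at distance $\Delta=|S'-S|\le\ell$. Its MMSE is then $p\Delta^2$ times the mean, under $B=1$, of the posterior probability of $B=0$. This posterior probability is
$$\Big(1+\tfrac p{1-p}\,e^{\Delta^2/(2\sigma^2)+\Delta Z/\sigma}\Big)^{-1}.$$
Using $M\ge M_S$ and $p\le1/\ell$, we obtain
$$2\sigma^2r\ge p\,\mathbb E\Big[\frac{\Delta^2}{1+\kappa e^{\Delta Z/\sigma}}\Big]-2\mu^2,\qquad\kappa=\frac{e^{\ell^2/(2\sigma^2)}}{\ell-1}.\tag{18}$$

(a) If $\ell\le2\sigma$, then $\kappa\le e^2$. Otherwise $\ell-1\ge\sigma$. With $u=\sqrt{2\log(e\sigma)}\ge\sqrt2$, we then have
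$$\log\kappa\le0.18(u+2)^2-u^2/2+1\le2.1,$$
because the middle expression decreases for $u\ge\sqrt2$. In both cases $\kappa\le8.2$.

For $k\ge1$ and $x>0$, we have $(1+kx)^{-1}+(1+k/x)^{-1}\ge2/(1+k)$. Use this with $k=8.2$, pairing $Z$ with $-Z$. Since $p\,\mathbb E[\Delta^2]\ge pd^2\ge(1-\mu)^2\ell$, inequality (18) with $\mu=\frac1{10}$ gives
$$2\sigma^2r\ge\frac{0.81\,\ell}{9.2}-0.02\ge0.078\,\ell\ge\frac{b(\sigma)}{22}\ge\frac{2\sigma^2D(\sigma)}{22}.$$

(b) It suffices to show that $\liminf r/(\theta D(\sigma))\ge1-\eta$ along every sequence with $\sigma\to\infty$, $\alpha\to\alpha_*$, and $\theta\in[\eta,1-\eta]$. Write $\mu=\mu_\theta$.

If $\alpha_*>0$, then eventually $\ell=b(\sigma)=\mathsf A$ and $d=\mathsf A-2\mu$. By (17) and (6),
$$2\sigma^2r+o(1)\ge\mathrm{Var}(\mathbb E[X|B])=p(1-p)d^2=(1-\mu)(\mathsf A-1-\mu).$$
The last expression equals $\mathsf A(v(1)-v(\mu))=2\sigma^2\theta D(\sigma)$, which is bounded away from zero. This proves the claim in this case.

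If $\alpha_*=0$, then $\ell\to\infty$, $p\ell=\theta+o(1)$, and $\Delta/\ell\to1$ in probability. Moreover,
$$\kappa e^{\Delta Z/\sigma}\le\max\Big\{\frac{e^{2+2|Z|}}{\ell-1},\ \frac1\sigma\,e^{(1-\eta)^2\lambda^2/2+\lambda|Z|}\Big\},$$
where the two terms cover $\ell\le2\sigma$ and $\ell>2\sigma$. Both tend to zero for every value of $Z$, since $\lambda^2/2\sim\log\sigma$. Bounded convergence in (18) gives $2\sigma^2r\ge(1-o(1))\theta\ell$. The claim follows from $\ell\ge(1-\eta)b(\sigma)\ge2(1-\eta)\sigma^2D(\sigma)$. ∎

## Appendix C: Proof of Lemma 5

Put $u=\lambda-2\ge\sqrt2$, so that $\lambda'=1/(\sigma u)$. Both $b$ and $\sigma^2/b=\max\{\sigma^2/\mathsf A,\sigma/\lambda\}$ are nondecreasing, and $b(\infty)=\mathsf A$. So (11) applies with $\beta=b$, and its left side is $(1-\alpha)\Theta$. It remains to prove
$$\alpha\,\mathbb E[X^2]+\int_{\sigma_{m+1}}^\infty M\frac{b'}{b^2}\,d\sigma\le\mathbb E\big[\min\{X,X^2/b_0\}\big]+\frac4{\lambda_0}.\tag{19}$$

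The integrand vanishes unless $b=\sigma\lambda$, and in that case $b'=\lambda+1/u\le2\lambda$. Estimate $X$ from $Y=X+\sigma Z$ by $Y\mathbf 1\{Y>b\}$. Given $X=x$, the mean-square error is
$$x^2\Pr(x+\sigma Z\le b)+\sigma^2\,\mathbb E\big[Z^2\mathbf 1\{x+\sigma Z>b\}\big].\tag{20}$$

*First term of (20).* The event $x+\sigma Z\le b$ implies $b\ge x/\zeta$, where $\zeta=1+\max\{-Z,0\}/\lambda_0$. Since $x\le\mathsf A$, this term and $\alpha x^2$ together contribute at most
$$\frac{x^2}{\mathsf A}+x^2\,\mathbb E\Big[\int_{\max\{b_0,\,x/\zeta\}}^{\mathsf A}\frac{db}{b^2}\Big]=\mathbb E\big[\min\{x^2/b_0,\,x\zeta\}\big]\le\min\{x,x^2/b_0\}+\frac{0.4x}{\lambda_0}.$$

*Second term of (20).* We have $\sigma^2b'/b^2\le2/\lambda_0$. The event $x+\sigma Z>b$ implies $\sigma<x$ or $Z>u+1$. Also
$$\mathbb E[Z^2\mathbf 1\{Z>u+1\}]\le(u+2)\phi(u+1),\qquad d\sigma=u\,e^{u^2/2-1}\,du.$$
Hence this term contributes at most
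$$\frac2{\lambda_0}\Big(x+\frac{e^{-3/2}}{\sqrt{2\pi}}\int_0^\infty u(u+2)e^{-u}\,du\Big)\le\frac{2x+0.72}{\lambda_0}.$$

Adding the two contributions and using $\mathbb E[X]\le1$ proves (19), and hence (13). Finally, the right side of (13) is at most $v(\mathbb E[X])+4/\lambda_0\le1-\alpha+4/\lambda_0$. Since $\alpha\le\frac12$ and $\lambda_0\ge2+\sqrt2$, we get $\Theta\le1+8/\lambda_0<4$. ∎

## References

[1] S. Yang, L. Li, and J. Wang, "On the capacity region of optical intensity broadcast channels," arXiv:2303.00188, 2023.

[2] A. Chaaban, Z. Rezki, and M.-S. Alouini, "On the capacity of the intensity-modulation direct-detection optical broadcast channel," *IEEE Trans. Wireless Commun.*, vol. 15, no. 5, 2016.

[3] Z. Zhang and A. Chaaban, "On achievable rates of evenly-spaced discrete uniform distributions in the IM/DD broadcast channel," arXiv:2208.05654, 2022.

[4] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

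[5] L. Li, "On the low-SNR asymptotic capacity of two types of optical wireless channels under average-intensity constraints," arXiv:2310.15756, 2023.

[6] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[7] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 2, 1974.

[8] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[9] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[10] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[11] D. L. Donoho and I. M. Johnstone, "Minimax risk over $\ell_p$-balls for $\ell_q$-error," *Probab. Theory Related Fields*, vol. 99, 1994.

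[12] A. L. McKellips, "Simple tight bounds on capacity for the peak-limited discrete-time channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2004.

[13] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, 1972.

[14] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, no. 11, 2022.
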